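# The Block Implicit Trust-Region Subproblem Is Hard to Approximate, Even for a Convex Newton Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Implicit Riemannian Trust-Region eigensolver minimizes a Newton model over the steps whose ratio of actual to predicted decrease is at least $\rho'$. For one eigenvector, this region is a ball. We study the same subproblem for a block of $p$ eigenvectors, with $p$ part of the input. For every fixed $\rho'\in(0,1)$, it is NP-hard to approximate the optimal model decrease within some constant factor. This holds even when the model is strictly convex, so that the subproblem over any norm ball is a convex program. For $\rho'<\frac12$, it holds for Hessians with condition number arbitrarily close to one. In the other direction, a spectral-norm ball always yields the fraction $\min\{\rho',1-\rho'\}$ of the optimum, which suffices for linear convergence of the cost at a rate independent of the pencil and of $p$.

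## 1 Introduction

Let $(A,B)$ be a symmetric pencil of order $n$, with $B$ positive definite and eigenvalues $\lambda_1\le\dots\le\lambda_n$. A leftmost eigenspace of dimension $p$ can be found by minimizing

$$f(Y)=\operatorname{tr}\left((Y^TBY)^{-1}Y^TAY\right)$$

over the $n\times p$ matrices of full rank. The minimum is $f_*=\lambda_1+\dots+\lambda_p$.

The Riemannian Trust-Region method [1] does this by minimizing a quadratic model in a ball and then testing the ratio $\rho$ of actual to predicted decrease. Baker, Absil and Gallivan [2, 3] proposed to use the set $\{\rho\ge\rho'\}$ itself as the trust-region. Their Implicit Riemannian Trust-Region (IRTR) eigensolver rests on the identity $\rho=1/(1+s^TBs)$, which holds for the Newton model when $p=1$. The implicit subproblem is then a classical trust-region subproblem, and it can be solved efficiently whether or not the model is convex [4]. For $p>1$, the algorithm of [2] gives up the ratio of the block and controls each column separately.

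We ask whether the implicit subproblem remains tractable if the ratio of the block is kept. Unless P = NP, it does not: when $p$ is part of the input, it has no polynomial-time approximation scheme. This is so for every $\rho'$, even for strictly convex models. The subproblem is thus harder than the eigenproblem that it serves.

The closest earlier results concern optimization under orthogonality constraints. Quadratic optimization is NP-hard on Grassmann and Stiefel manifolds [5, 6]. Recently, NP-hardness was also proved for two highly structured cases, the unbalanced Procrustes problem [7] and orthogonal trace minimization with a linear term [8]. Such constraints can be imitated in a spectral-norm ball by giving the model enough negative curvature. That route is closed for convex models, for which minimization over any norm ball is a convex program. The difficulty found here comes from the ratio $\rho$, which makes each singular value of the step choose between two values.

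We borrow two techniques. Splitting the Rayleigh quotient along principal angles is standard [9, 10]. The use of property (T) to obtain uniform spectral gaps goes back to Margulis [11], and its application to conjugation of matrices is familiar from quantum expanders [12].

Section 2 defines the subproblem and shows that a constant fraction of its optimum is attainable. Section 3 constructs the hard instances. Section 4 proves the hardness result, Theorem 7.

## 2 Block Implicit Trust-Region with Newton Model

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $[X,Z]=XZ-ZX$. After a change of bases, the pencil and the current iterate take the form

$$B=I,\qquad Y=\begin{bmatrix}I_p\\0\end{bmatrix},\qquad A=\begin{bmatrix}\Sigma&-G^T\\-G&C\end{bmatrix}.$$

We identify a step orthogonal to $Y$ with its lower block $S\in\mathbb R^{(n-p)\times p}$. Put $M=G^TS+S^TG-S^TCS+S^TS\Sigma$. As in [2, Section 2], the decrease of the Newton model and the decrease of the cost are

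$$\delta(S)=\operatorname{tr}M,\qquad \phi(S)=f(Y)-f(Y+S)=\operatorname{tr}\left((I+S^TS)^{-1}M\right).$$

Both are linear in $A$, and $\rho=\phi/\delta$. The Hessian of the model is $S\mapsto2(CS-S\Sigma)$.

**Definition 1** *Implicit Subproblem*
*Let $\rho'\in(0,1)$. A step $S$ is* feasible *if $\phi(S)\ge\rho'\delta(S)$. The value of the implicit subproblem is*

$$\delta^*=\sup\{\delta(S): S\text{ feasible}\}.$$

For steps that decrease the model, feasibility means exactly $\rho\ge\rho'$. Since $\phi\le f(Y)-f_*$,

$$0\le\delta^*\le(f(Y)-f_*)/\rho'. \tag{1}$$

**Lemma 2** *Splitting into Planes*
*Let $S=\sum_is_iu_iv_i^T$ be a singular value decomposition. Then*

$$\delta(S)=\sum_i\delta_i,\qquad\phi(S)=\sum_i\frac{\delta_i}{1+s_i^2},\qquad \delta_i=2s_iu_i^TGv_i-s_i^2\left(u_i^TCu_i-v_i^T\Sigma v_i\right).$$

*Proof.* Evaluate both traces in an orthonormal basis containing the $v_i$. We have $v_i^TMv_i=\delta_i$, and vectors in the kernel of $S$ contribute nothing. □

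The term $\delta_i/(1+s_i^2)$ is the decrease of the ordinary Rayleigh quotient from $Yv_i$ to $(Y+S)v_i$. To *trim* a step is to delete the terms with $\delta_i<0$ from its decomposition. Set

$$\Delta=\sqrt{1/\rho'-1},\qquad\underline\rho=\min\{\rho',1-\rho'\},\qquad\delta^\circ=\max\{\delta(S):\|S\|_2\le\Delta\}.$$

**Theorem 3** *Constant-Factor Steps*
*The following hold for every pencil, every $p$ and every iterate $Y$.*

*(a) Trimming a step with $\|S\|_2\le\Delta$ makes it feasible and does not reduce $\delta$.*

*(b) $\underline\rho\,\delta^*\le\delta^\circ\le\delta^*$.*

*(c) If $S$ is feasible and $\delta(S)\ge\tau\delta^\circ$ with $0<\tau\le1$, then*

$$f(Y+S)-f_*\le(1-\tau\underline\rho)\,(f(Y)-f_*).$$

*Proof.* After trimming, every term has $\delta_i\ge0$ and $1/(1+s_i^2)\ge\rho'$. This gives (a) and $\delta^\circ\le\delta^*$.

Let $\mathcal U$ be a leftmost eigenspace, and let $\theta_i\in[0,\pi/2]$ be its principal angles with $\mathrm{colsp}(Y)$. The two spaces have orthonormal bases $y_i=Yv_i$ and $x_i=\cos\theta_i\,y_i+\sin\theta_i\,u_i$, where the $u_i$ with $\theta_i>0$ are orthonormal and orthogonal to $Y$. Indices with $\theta_i=0$ can be ignored. The vector $x_i'=-\sin\theta_i\,y_i+\cos\theta_i\,u_i$ is orthogonal to $\mathcal U$. Hence $x_i^TAx_i'=0$ and $d_i=x_i'^TAx_i'-x_i^TAx_i\ge0$. The Rayleigh quotient of $\cos\theta\,y_i+\sin\theta\,u_i$ is therefore $x_i^TAx_i+d_i\sin^2(\theta_i-\theta)$. In particular,

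$$f(Y)-f_*=\sum_iE_i,\qquad E_i=d_i\sin^2\theta_i.$$

Let $\bar\theta=\arctan\Delta$, and take the step with $s_i=\tan\min\{\theta_i,\bar\theta\}$. If $\theta_i\le\bar\theta$, then $\delta_i\ge E_i$. Otherwise $\sin(\theta_i-\bar\theta)\le\sin\theta_i\cos\bar\theta$, so that $\delta_i\ge(1+\Delta^2)E_i\sin^2\bar\theta=\Delta^2E_i$. Thus

$$\delta^\circ\ge\min\{1,\Delta^2\}\,(f(Y)-f_*).$$

Since $\rho'\min\{1,\Delta^2\}=\underline\rho$, part (b) follows from (1), and part (c) follows from $\phi\ge\rho'\delta$. □

For a convex model, $\delta^\circ$ is the value of a semidefinite program. With $\rho'=\frac12$, one such program and one singular value decomposition give a feasible step that attains at least half of $\delta^*$ and at least halves the error. The rest of the paper shows that some constant loss in $\delta^*$ is unavoidable.

## 3 Construction of Hard Instances

From here on, $n=2p$. For a multiplier $\mu>0$, define the Lagrangian $L=\phi+\mu\delta$ and the slack $e=\phi-\rho'\delta$. Then

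$$(\rho'+\mu)\,\delta=L-e,\qquad L(S)=\sum_iw(s_i)\delta_i,\qquad w(s)=\mu+\frac1{1+s^2}. \tag{2}$$

Thus $\sup L$ is an upper bound on $(\rho'+\mu)\delta^*$. The bound is nearly attained if some near-maximizer of $L$ has a small nonnegative slack.

### 3.1 Case $p=1$

Choose a rational number $t\in(2/\sqrt5,1)$ and set

$$h=\frac1{1-t^2},\qquad g=th,\qquad\mu=\frac1{h-1}.$$

Then $h>5$ and $g^2=h(h-1)$. Write $a(s)=sw(s)$ and $b(s)=s^2w(s)$. For the scalar data $(\Sigma,G,C)=(0,g,1)$, the Lagrangian is

$$\psi(s)=2ga(s)-b(s)=\psi_*-\mu\,\frac{(s^2-gs+h)^2}{1+s^2},\qquad\psi_*=\mu h^2, \tag{3}$$

as one checks using $w(s)=\mu(s^2+h)/(1+s^2)$.

Because $g^2>4h$, the polynomial $s^2-gs+h$ has two real roots. They satisfy $1<s_-<s_+$, and $s_-\to1$, $s_+\to\infty$ as $t\to1$. So the Lagrangian has two global maximizers, although the model is strictly convex. By (3), there is $c_0>0$ such that

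$$\psi_*-\psi(s)\ge c_0\min\{(s-s_-)^2,(s-s_+)^2\}\qquad\text{for all }s\ge0. \tag{4}$$

At the maximizers, $a(s_\pm)=\psi_*/(2g-s_\pm)$. The following constants are therefore positive:

$$\bar a=\frac{a(s_+)+a(s_-)}2,\quad\hat a=\frac{a(s_+)-a(s_-)}2,\quad\hat b=\frac{b(s_+)-b(s_-)}2,\quad\gamma=\frac{g\hat a^2}{4\bar a}.$$

### 3.2 A Block Perturbation

We call a symmetric orthogonal matrix a *reflection*. For a reflection $Z$, let $T_Z$ be the matrix that acts as $s_\pm$ on the eigenspace of $Z$ for $\pm1$. For a direct sum of $p$ copies of the scalar problem, every $T_Z$ maximizes $L$. We now break this tie in a prescribed way.

Let $J$ and $K$ be symmetric matrices of order $p$ and trace zero. Consider the data

$$\Sigma=0,\qquad G=g(I+\epsilon J),\qquad C=I+\epsilon J-\epsilon^2\zeta K, \tag{5}$$

where $\epsilon>0$ and $|\zeta-\gamma/\hat b|\le\epsilon$. For a reflection $Z$, define

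$$\Xi(Z)=\|[J,Z]\|^2+\operatorname{tr}(KZ),\qquad\Omega_Z=\frac{\hat a}{2\bar a}[Z,J],\qquad S_Z=T_Z\exp(\epsilon\Omega_Z).$$

**Lemma 4** *Expansion of the Lagrangian*
*For the data (5) and sufficiently small $\epsilon$, every reflection $Z$ and every step $S$ satisfy*

$$L(S_Z)=\psi_*p+\gamma\epsilon^2\,\Xi(Z)+O(\epsilon^3p),\qquad L(S)\le\psi_*p+\gamma\epsilon^2\max\Xi+O(\epsilon^3p).$$

*The threshold for $\epsilon$ and the implied constants depend only on $t$ and on bounds for $\|J\|_2$ and $\|K\|_2$.*

*Proof.* Write $S=T(I+X)$, with $T$ positive semidefinite and $I+X$ orthogonal, so that $X+X^T=-XX^T$. By (2),

$$L(S)=2\operatorname{tr}\left(G\,a(T)(I+X)\right)-\operatorname{tr}(C\,b(T)).$$

Substituting (5) gives

$$L(S)=\operatorname{tr}\left((I+\epsilon J)\psi(T)\right)-g\|a(T)^{1/2}X\|^2+2g\epsilon\operatorname{tr}(Ja(T)X)+\epsilon^2\zeta\operatorname{tr}(Kb(T)). \tag{6}$$

For any skew-symmetric $\Omega$, the sum of the two middle terms equals

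$$-g\|a(T)^{1/2}(X-\epsilon\Omega)\|^2+g\epsilon^2\operatorname{tr}(\Omega^Ta(T)\Omega)+2g\epsilon\operatorname{tr}\left((J+\Omega)a(T)X\right). \tag{7}$$

Take $\Omega=\Omega_Z$. It is skew-symmetric, has bounded spectral norm, and anticommutes with $Z$. Since $a(T_Z)=\bar aI+\hat aZ$, we get $\Omega a(T_Z)+a(T_Z)\Omega=[a(T_Z),J]$. This says that $(J+\Omega)a(T_Z)$ is symmetric, and so

$$\operatorname{tr}\left((J+\Omega)a(T_Z)X\right)=-\tfrac12\operatorname{tr}\left((J+\Omega)a(T_Z)XX^T\right)=O(\|X\|^2). \tag{8}$$

Anticommutation also gives $\operatorname{tr}(\Omega^TZ\Omega)=0$. With $\operatorname{tr}K=0$, this yields

$$g\operatorname{tr}(\Omega^Ta(T_Z)\Omega)+\zeta\operatorname{tr}(Kb(T_Z))=\gamma\,\Xi(Z)+O(\epsilon p). \tag{9}$$

For $S=S_Z$ we have $\psi(T)=\psi_*I$ and $\|X-\epsilon\Omega\|_2=O(\epsilon^2)$. The first claim follows from (6)–(9).

For the second claim we may assume $L(S)\ge\psi_*p$, because $\max\Xi\ge\Xi(I)=0$. Move each eigenvalue of $T$ to the nearer of $s_\pm$. This produces a matrix $T_Z$, and we let $d=\|T-T_Z\|$. Since $a'$ and $b''$ are bounded,

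$$\|a(T)-a(T_Z)\|=O(d),\qquad\operatorname{tr}\left(K(b(T)-b(T_Z))\right)=O(\sqrt p\,d+d^2). \tag{10}$$

Moreover, $\operatorname{tr}a(T)$ and $\operatorname{tr}b(T)$ are $O(p+d^2)$.

By (4), the first term of (6) is at most $\psi_*p-c_0d^2/2$. By the Cauchy–Schwarz inequality, the third is at most $\frac g2\|a(T)^{1/2}X\|^2+O(\epsilon^2(p+d^2))$. The fourth is $O(\epsilon^2(p+d^2))$. For small $\epsilon$, it follows that

$$d^2+\|a(T)^{1/2}X\|^2=O(\epsilon^2p).$$

Now write $\|X\|^2=\sum_i\|u_i^TX\|^2$, where $Tu_i=s_iu_i$. The indices with $s_i\ge s_-/2$ contribute $O(\|a(T)^{1/2}X\|^2)$, since $a(s)\ge\mu s$. There are $O(d^2)$ other indices, and each contributes at most $4$. Thus both $d$ and $\|X\|$ are $O(\epsilon\sqrt p)$.

Finally, insert (7) into (6) with $\Omega=\Omega_Z$. Bound the first term by $\psi_*p$ and discard the negative square. By (10), replacing $T$ by $T_Z$ in the remaining terms costs $O(\epsilon^3p)$. Then (8) and (9) give the claim. □

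### 3.3 Encoding a Graph

We next encode a maximum cut problem in $\Xi$. To obtain a constant approximation gap, the norms $\|J\|_2$ and $\|K\|_2$ must stay bounded as the graph grows. We therefore need a fixed number of commutation relations that force a matrix to be nearly diagonal.

Let $\Gamma$ be the group generated by the elementary $3\times3$ matrices $e_{ij}(r)$, $i\ne j$, over the ring $\mathbb F_2[x]$. The group commutator of $e_{ij}(r)$ and $e_{jk}(r')$ is $e_{ik}(rr')$ for distinct $i,j,k$. Hence $\Gamma$ is generated by the twelve involutions $e_{ij}(1)$ and $e_{ij}(x)$.

The group $\Gamma$ has Kazhdan's property (T), as does the corresponding group over any finitely generated unital ring [13, Theorem 1.1]. This means that there is $\kappa_0>0$ with the following property. In any orthogonal representation of $\Gamma$, a vector at distance $r$ from the space of invariant vectors is moved by at least $\kappa_0r$ by one of the twelve generators.

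**Lemma 5** *Approximate Commutants*
*Given integers $\nu,q_0\ge1$, one can construct, in time polynomial in $\nu$ and $q_0$, an integer $q\ge q_0$ and symmetric permutation matrices $P_1,\dots,P_{12}$ of order $N=\nu q$ with the following properties. They commute with $D_z=\operatorname{diag}(z)\otimes I_q$ for all $z\in\mathbb R^\nu$. Conversely, if $\|X\|_2\le1$, then for some $z\in\mathbb R^\nu$,*

$$\|X-D_z\|\le\kappa_0^{-1}\max_\alpha\|[P_\alpha,X]\|+2\sqrt\nu.$$

*Proof.* There are at least $2^k/(2k)$ irreducible polynomials of degree $k$ over $\mathbb F_2$. Take the least $k$ for which $2^k/(2k)\ge\nu$ and $q=4^k+2^k+1\ge q_0$. Find $\nu$ distinct such polynomials $\pi_1,\dots,\pi_\nu$ by enumeration. For each $j$, the group $\Gamma$ permutes the $q$ points of the projective plane over $\mathbb F_2[x]/(\pi_j)$. Let the $P_\alpha$ represent the generators on the disjoint union of these planes. They are symmetric because they are involutions, and they commute with every $D_z$.

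The action on each plane is doubly transitive. By the Chinese remainder theorem, $\Gamma$ maps onto the product of any two of the groups $SL_3(\mathbb F_2[x]/(\pi_j))$, so it is transitive on the product of two distinct planes. The matrices invariant under conjugation are therefore those of the form

$$D_z+R\otimes\tfrac1q\mathbf 1\mathbf 1^T,\qquad R\in\mathbb R^{\nu\times\nu}.$$

The invariant matrix $\bar X$ nearest to $X$ is the average of the finitely many conjugates of $X$, so $\|\bar X\|_2\le1$. Restricting $\bar X$ to vectors with sum zero on each plane shows that $|z_j|\le1$. Hence $\bar X-D_z$ has rank at most $\nu$ and spectral norm at most $2$, which gives $\|\bar X-D_z\|\le2\sqrt\nu$. Property (T) gives $\|X-\bar X\|\le\kappa_0^{-1}\max_\alpha\|[P_\alpha,X]\|$. □

Consider now a simple graph on $\nu$ vertices, of maximum degree three. Let $\chi\le3\nu/2$ be the least number of edges left uncut by a bipartition. Fix an integer $\ell\ge1$, and apply Lemma 5 with $q_0\ge\ell^2$. Let $W$ be the Kronecker product of the adjacency matrix with $I_q$. If $z\in\{\pm1\}^\nu$ leaves $\chi(z)$ edges uncut, then

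$$\|WD_z+D_zW\|^2=8q\,\chi(z). \tag{11}$$

We define symmetric matrices $J'$ and $F'$ of order $27N$, with blocks of order $N$ indexed by $-13,\dots,13$. The matrix $J'$ is block diagonal, with $J'_{\alpha\alpha}=\ell^3\alpha I$. The nonzero blocks of $F'$ are

$$\begin{aligned}
F'_{\alpha0}=F'_{0\alpha}&=\ell I&&(\alpha\ne0),\\
F'_{\alpha\alpha}=F'_{-\alpha,-\alpha}&=\ell P_\alpha&&(1\le\alpha\le12),\\
F'_{13,13}=-F'_{-13,-13}&=W.
\end{aligned}$$

We append $m\ge0$ zero rows and columns, to be used later to adjust the slack:

$$J=J'\oplus0_m,\qquad F=F'\oplus0_m,\qquad K=2(JF+FJ).$$

The matrices $J$ and $K$ have trace zero, and their spectral norms are bounded in terms of $\ell$. For a reflection $Z$, expanding the square gives

$$\Psi(Z):=\|JZ+ZJ-F\|^2=4\|J\|^2+\|F\|^2-\Xi(Z). \tag{12}$$

**Lemma 6** *Cuts as Reflections*
*Every reflection satisfies $\Psi(Z)\ge4q\chi-O(N/\ell)$. There is a reflection $Z'$ of order $27N$ such that $\Psi(Z'\oplus\Lambda)\le4q\chi+O(N/\ell)$ for every diagonal sign matrix $\Lambda$ of order $m$. The implied constants are absolute.*

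*Proof.* Note that $\|F\|_2=O(\ell)$ and $\|F\|=O(\ell\sqrt N)$. Suppose that $Z^\circ$ is symmetric of order $27N$, and that its only nonzero blocks are the anti-diagonal ones, $Z_\alpha=Z^\circ_{\alpha,-\alpha}$. For $\alpha\ne0$,

$$[F',Z^\circ]_{\alpha0}=\ell(Z_0-Z_\alpha),\qquad[F',Z^\circ]_{\alpha,-\alpha}=F'_{\alpha\alpha}Z_\alpha-Z_\alpha F'_{-\alpha,-\alpha}. \tag{13}$$

This commutator is skew-symmetric, and it vanishes outside these blocks and their mirror images.

*Lower bound.* We may assume $\Psi(Z)\le4q\chi\le6N$. Since $Z^2=I$, the matrix $JZ+ZJ$ commutes with $Z$. Therefore

$$\|[F,Z]\|=\|[JZ+ZJ-F,Z]\|\le2\sqrt{\Psi(Z)}.$$

Also $\|JZ+ZJ\|=O(\ell\sqrt N)$. The entries $Z_{ij}$ with $J_{ii}+J_{jj}\ne0$ thus have total norm $O(\sqrt N/\ell^2)$. Let $Z^\circ$ consist of the anti-diagonal blocks of the leading submatrix of $Z$ of order $27N$. Since $F$ vanishes outside that submatrix,

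$$\|[F',Z^\circ]\|\le2\sqrt{\Psi(Z)}+O(\sqrt N/\ell)=O(\sqrt N). \tag{14}$$

By (13), the matrices $Z_\alpha-Z_0$ for all $\alpha$, and $[P_\alpha,Z_\alpha]$ for $1\le\alpha\le12$, have norm $O(\sqrt N/\ell)$. The same is then true of $[P_\alpha,Z_{13}]$. As $\|Z_{13}\|_2\le1$ and $q\ge\ell^2$, Lemma 5 gives $z$ with $\|Z_{13}-D_z\|=O(\sqrt N/\ell)$.

The rows of $Z$ have unit length, so the singular values $\sigma_i\le1$ of $Z_{13}$ satisfy

$$\sum_i(1-\sigma_i)^2\le N-\|Z_{13}\|^2=O(N/\ell^4).$$

Hence $D_z$ is within $O(\sqrt N/\ell)$ of an orthogonal matrix. A nearest orthogonal matrix to $D_z$ is obtained by replacing $z$ with its signs, so we may take $z\in\{\pm1\}^\nu$. By (11) and (13),

$$\|[F',Z^\circ]\|\ge\sqrt2\,\|WZ_{13}+Z_{13}W\|\ge4\sqrt{q\chi}-O(\sqrt N/\ell).$$

Together with (14), this proves the lower bound.

*Upper bound.* Take an optimal $z\in\{\pm1\}^\nu$, and let all anti-diagonal blocks of $Z^\circ$ equal $D_z$. Then $Z^\circ$ is a reflection that anticommutes with $J'$. Put $F_+=\frac12(F'+Z^\circ F'Z^\circ)$. By (11) and (13),

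$$\|F'-F_+\|=\tfrac12\|[F',Z^\circ]\|=2\sqrt{q\chi}.$$

The matrix $F_+$ commutes with $Z^\circ$, and its anti-diagonal blocks vanish. Define a symmetric matrix $V$ by $V_{\alpha,-\alpha}=0$ and

$$V_{\alpha\beta}=\frac{(F_+)_{\alpha\beta}}{\ell^3(\alpha+\beta)}\qquad(\alpha+\beta\ne0).$$

Then $J'V+VJ'=F_+$ and $\|V\|_2=O(\ell^{-2})$. Conjugation by $Z^\circ$ moves block $(\alpha,\beta)$ to $(-\alpha,-\beta)$, so $Z^\circ VZ^\circ=-V$ and $(Z^\circ+V)^2=I+V^2$. Thus

$$Z'=(Z^\circ+V)(I+V^2)^{-1/2}$$

is a reflection, with $\|Z'-Z^\circ-V\|_2=O(\ell^{-4})$. It follows that $\|J'Z'+Z'J'-F_+\|=O(\sqrt N/\ell)$. The block $\Lambda$ does not affect $\Psi$, and the upper bound follows. □

## 4 Analysis of Complexity

We use the following theorem of Berman and Karpinski [14]. There is $\xi>0$ such that, for graphs of maximum degree three on $\nu$ vertices, it is NP-hard to compute $\chi$ within an additive error $\xi\nu$. The graphs may be taken to be simple, because subdividing every edge twice preserves $\chi$ and multiplies $\nu$ by at most four.

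**Theorem 7** *Hardness of Approximation*
*Fix $\rho'\in(0,1)$. There are constants $c>0$ and $\kappa>1$ such that, given $p$ and a rational matrix $A$, it is NP-hard to compute a number in $[(1-c)\delta^*,\delta^*]$. This holds for instances with $n=2p$, $B=I$ and $Y=[I_p\ 0]^T$ whose model Hessian is positive definite with condition number at most $\kappa$. If $\rho'<\frac12$, then $\kappa>1$ may be prescribed arbitrarily, with $c$ depending on $\kappa$.*

*Proof.* We first fix constants that depend only on $\rho'$. If $\rho'<\frac12$, then $\Delta>1$, and we choose $t$ in Section 3.1 so that $s_-<\Delta<s_+$. Otherwise any admissible $t$ will do. Let $e_\pm$ be the slacks of the steps $s_\pm$ in the scalar problem. Their model decreases $\psi_*/w(s_\pm)$ are positive, and $s_+$ gives the larger one. So $e_+<e_-$ by (2). If $\rho'<\frac12$, then moreover $e_+<0<e_-$.

Choose a rational $g_0\in(0,\Delta)$. The function $(2g_0s-s^2)w(s)$ attains its maximum $\psi_0$ over $s\ge0$ at some $s_0\in(0,g_0]$. Hence

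$$e_0=(2g_0s_0-s_0^2)\left(\frac1{1+s_0^2}-\rho'\right)>0.$$

Let $c_1=27(4gs_++2s_+^2)+1$. Choose a positive integer $c_2$ and a rational $c_3\ge0$ such that

$$c_2e_++c_3e_0<-c_1,\qquad c_2e_-+c_3e_0>c_1. \tag{15}$$

If $\rho'<\frac12$, take $c_3=0$ and $c_2$ large. Otherwise $\Delta\le1<s_-$, so $e_+<e_-<0$. In that case any $c_2$ with $c_2(e_--e_+)>2c_1$ leaves an open interval of positive values for $c_3$.

*The instance.* Let $\ell$ be a large integer, and let $\epsilon>0$ be rational and sufficiently small in terms of $\ell$ and $\rho'$. Both are constants, fixed at the end. Below, $O(\cdot)$ may depend on $\rho'$, and $O_\ell(\cdot)$ may also depend on $\ell$.

Given a graph, carry out the construction of Section 3.3 with $q_0\ge\max\{\ell^2,\epsilon^{-3}\}$ and

$$m=m_1+m_2,\qquad m_1=c_2N,\qquad m_2=\lceil\epsilon^3N\rceil.$$

Then $p=27N+m=O(N)$ and $\epsilon^3N\ge1$. Let $\Theta$ be the multiple of the projector onto the last $m_2$ coordinates that has trace $c_3N$. Set $A=A_1+A_0$, where $A_1$ has the blocks (5) with a rational $\zeta$, and $A_0$ has the blocks

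$$(\Sigma,G,C)=\left(-\tfrac12\Theta,\ g_0\Theta,\ \tfrac12\Theta\right).$$

This takes polynomial time. The eigenvalues of the Hessian lie between $2-O_\ell(\epsilon)$ and $2+O_\ell(\epsilon)+2c_3\epsilon^{-3}$. This gives both assertions about its condition number.

Define

$$U=\psi_*p+c_3N\psi_0+\gamma\epsilon^2\left(4\|J\|^2+\|F\|^2\right).$$

We claim that

$$(\rho'+\mu)\,\delta^*=U-4\gamma\epsilon^2q\chi+O(\epsilon^2N/\ell)+O_\ell(\epsilon^3N). \tag{16}$$

*Upper bound in (16).* Write $L=L_1+L_0$, according to the two summands of $A$. For $A_0$, the inequality $2u^T\Theta v\le u^T\Theta u+v^T\Theta v$ gives

$$\delta_i\le\tfrac12\left(u_i^T\Theta u_i+v_i^T\Theta v_i\right)(2g_0s_i-s_i^2).$$

Hence $L_0(S)\le\psi_0\operatorname{tr}\Theta=c_3N\psi_0$ for every $S$. Lemma 4, identity (12) and Lemma 6 bound $L_1(S)$. A feasible step has $e\ge0$, so (2) gives the upper bound.

*Lower bound in (16).* Take $Z=Z'\oplus\Lambda$ from Lemma 6. Since $J$ vanishes on the last $m$ coordinates, $S_Z$ is the direct sum of a matrix $S'$, independent of $\Lambda$, and a diagonal matrix whose entries may be chosen freely from $\{s_-,s_+\}$. Replace the last $m_2$ of these entries by $s_0$, to obtain

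$$S=S'\oplus\operatorname{diag}(r_1,\dots,r_{m_1})\oplus s_0I_{m_2},\qquad r_j\in\{s_-,s_+\}.$$

On the last $m$ coordinates, $A_1$ is a direct sum of copies of the scalar problem. So $L_1(S)=L_1(S_Z)+O(m_2)$, while $L_0(S)=c_3N\psi_0$. By Lemmas 4 and 6, $L(S)$ equals the right-hand side of (16) for every choice of the $r_j$.

It remains to control the slack. We have $\|S'\|_2\le s_+$, and for small $\epsilon$ the blocks (5) satisfy $\|G\|_2\le2g$ and $\|C\|_2\le2$. By Lemma 2, the contribution of $S'$ to $e(S)$ is at most $(c_1-1)N$ in absolute value. The last $m_2$ coordinates contribute $c_3Ne_0+O(m_2)$, and this error term is at most $N$ in absolute value for small $\epsilon$.

By (15), $e(S)$ is therefore positive when all $r_j=s_-$ and negative when all $r_j=s_+$. Switching one $r_j$ changes it by $e_--e_+$. Some choice thus has $0\le e(S)\le e_--e_+$. This step is feasible, and (2) gives the lower bound.

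*Recovering the cut.* The number $U$ is determined by the construction without knowledge of $\chi$, and (16) shows that $\delta^*=O_\ell(N)$. Since $N=\nu q$, a number in $[(1-c)\delta^*,\delta^*]$ determines $\chi$ with error at most

$$\left(O(1/\ell)+O_\ell(\epsilon)+O_\ell(c/\epsilon^2)\right)\nu.$$

The fixed real constants in (16) may be replaced here by rational approximations of accuracy $c$. Choose first $\ell$, then $\epsilon$, and then $c$, so that the error is less than $\xi\nu$. □

The model decrease of a rational step is easy to evaluate. It is therefore also NP-hard to find a feasible step with $\delta(S)\ge(1-c)\delta^*$.

For $\rho'<\frac12$, the hard instances are very easy eigenproblems. The matrix $A$ has a bounded number of nonzero entries in each row, and it lies within $O_\ell(\epsilon)$ in spectral norm of

$$\begin{bmatrix}0&-g\\-g&1\end{bmatrix}\otimes I_p.$$

Its spectrum consists of two tight, well separated clusters of $p$ eigenvalues each. A shift makes $A$ positive definite without changing $\delta$ or $\phi$.

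## 5 Conclusion

Unless P = NP, the tractability of the IRTR subproblem for one vector does not extend to blocks of unbounded size. The block subproblem is NP-hard to approximate within a constant factor, even for strictly convex Newton models. The constant $c$ in our proof is very small, and we prove nothing about the complexity for a fixed $p>1$.

This does not rule out a block method that keeps the ratio $\rho$. By Theorem 3, any step in the spectral-norm ball of radius $\Delta$ can be trimmed into the implicit trust-region without loss of model decrease. A constant fraction of the optimum over that ball then gives linear convergence of the cost, at a rate independent of the pencil and the block size.
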